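# The Asymptotic Redundancy of Two-Dimensional Constrained Codes for Rank Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buzaglo and Yaakobi showed that forbidding deep high-low-high patterns in a permutation leaves the capacity of rank modulation equal to 1. We ask how many bits are lost when the $n$ cells form a square array and the asymmetric two-neighbor $k$-constraint is imposed on every row and every column. For $2\le k=o(n)$, the number of valid permutations is
$$n!\left(\frac{8/(3\pi)+o(1)}{\ln(n/k)}\right)^n .$$
For $k=1$ the constant is $2/\pi$. The same formulas hold if we only require that each cell have at most two neighbors that exceed it by more than $k$. We also treat row and column thresholds $k_1\le k_2$, provided that $2\le k_2=o(n)$ and $\ln(n/k_1)/\ln(n/k_2)$ has a finite limit $\gamma$. There is a transition at $\gamma=3/2$: the average horizontal and vertical rank differences of a typical codeword are asymptotically equal if and only if $\gamma\le 3/2$.

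## I. Introduction

In the rank modulation scheme [1], a block of flash cells stores the permutation that orders their charge levels. Inter-cell interference can corrupt this order, most seriously when a low cell lies between two much higher ones.

Sala and Dolecek [2] proposed to bound the difference between adjacent ranks. Buzaglo and Yaakobi [3], [4] introduced the weaker *asymmetric two-neighbor $k$-constraint*, which forbids only an entry whose two neighbors both exceed it by more than $k$. They proved that its capacity is 1 for every $k\ge1$. In other words, its redundancy is $o(n\log n)$ bits. Their codes consist of long monotone runs, separated by valleys that are protected by pairs of consecutive ranks.

Cells also interfere across rows, and two-dimensional codes for this problem have been designed for multilevel cells, see e.g. [5]. In an array, one group of nearly equal ranks can protect row valleys and column valleys at once, while the monotone runs of adjacent lines must interlace. We ask what the resulting redundancy is. We answer up to $o(1)$ bits per cell, a precision that the normalization by $\log n!$ does not see. For $2\le k=o(n)$ the answer is
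$$\log\ln(n/k)+\log(3\pi/8)+o(1)\quad\text{bits per cell},$$
where $\log$ has base 2. The factor $3/8$ comes from protecting valleys by $2\times2$ squares, and $\pi$ comes from the Young tableaux that fill the space between them. We know of no earlier determination of this constant.

The entropy of monotone arrays is known, and we claim no novelty for it. Baryshnikov and Romik [6], extending a method of Elkies, counted tableaux in diagonal strips by transfer operators. Johnston and Prochno [8] proved the surface tension formula for all slopes, following work of Sun, Gordenko, and Shlyakhtenko and Tao. We derive the estimates we need from an identity of Metcalfe, O'Connell and Warren [7], together with a convexity argument of a kind that is standard for random surfaces. Our contribution is to reduce the constraints to this entropy, to find the optimal protection of valleys, and to match the two.

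Section II gives the definitions and the interlacing identity. Section III treats the constraint on rows and columns, including unequal thresholds. Section IV treats the weaker constraint and the case $k=1$. Section V gives consequences for multilevel cells and for error correction.

## II. Definitions and Notations

Let $n=N^2$ and $Q=[N]^2$. A *permutation* is a bijection $\sigma:Q\to[n]$. The cell $(i,j)$ lies in column $i$ and row $j$. An *edge* joins two horizontally or vertically adjacent cells. A *diagonal* is a set on which $i-j$ is constant. A *row valley* (*row peak*) is a cell that has two horizontal neighbors and is smaller (larger) than both. Column valleys and peaks are defined likewise.

**Definition 1.** A permutation satisfies the **row-column $(k_1,k_2)$-constraint** if every row valley has a horizontal neighbor that exceeds it by at most $k_1$, and every column valley has a vertical neighbor that exceeds it by at most $k_2$. The set of these permutations is $R_{n,k_1,k_2}$.

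**Definition 2.** A permutation satisfies the **two-aggressor $k$-constraint** if every cell has at most two neighbors that exceed it by more than $k$. The set of these permutations is $G_{n,k}$.

Clearly $R_{n,k,k}\subseteq G_{n,k}$. Put $\lambda_i=\ln(n/k_i)$ and $\lambda=\lambda_2$. Throughout, $N\to\infty$ and
$$1\le k_1\le k_2,\qquad \lambda\to\infty,\qquad \lambda_1/\lambda\to\gamma\in[1,\infty).\tag{1}$$
Note that $\lambda\le\ln n$. Define
$$\beta(\theta)=\frac{2+(2\gamma-3)\theta}{4},\qquad c(\gamma)=\max_{0<\theta\le1/2}\frac{\sin\pi\theta}{\pi\beta(\theta)},$$
and, for $b=(b_1,b_2)$ with positive entries,
$$\Gamma(b)=\max_{0\le\theta\le1}\frac{\sin\pi\theta}{\pi(\theta b_1+(1-\theta)b_2)}.$$
By the strict concavity of the sine, each maximum is attained at a single point. Let $\theta^*$ be the maximizer for $c(\gamma)$. If $\gamma\le3/2$, then $\theta^*=1/2$ and $c(\gamma)=8/(\pi(2\gamma+1))$. If $\gamma>3/2$, then $\theta^*<1/2$.

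Let
$$\tau=\min\{1,\gamma-\tfrac12\},\qquad b^*=\left(\frac\gamma2-\frac\tau4,\ \frac{1+\tau}4\right).$$
For $\gamma\le3/2$, both entries of $b^*$ equal $\beta(1/2)$. For $\gamma>3/2$, we have $b_1^*>b_2^*$ and $\theta b_1^*+(1-\theta)b_2^*=\beta(\theta)$ for all $\theta$. In both cases
$$\Gamma(b^*)=c(\gamma),\quad\text{with maximizer }\theta^*,\quad\text{and}\quad \theta^*b_1^*+(1-\theta^*)b_2^*=\beta(\theta^*).\tag{2}$$

For $x,y\in\mathbb R^M$, write $x\prec y$ if $x_1<y_1<x_2<\dots<x_M<y_M<x_1+1$. Let $\Sigma x=\sum_i x_i$ and
$$\Delta(x)=\prod_{i<j}\sin\pi(x_j-x_i),\qquad g_M(\theta)=\frac1{(M-1)!}\left(\frac{\sin\pi\theta}{\pi}\right)^{M-1}.$$
The next lemma is [7, Proposition 2.1]. We include a proof in our normalization.

**Lemma 1.** If $x_1<\dots<x_M<x_1+1$ and $f\ge0$ is measurable, then
$$\int_{x\prec y}f(\Sigma y-\Sigma x)\,\Delta(y)\,dy=\Delta(x)\int_0^1f(\theta)g_M(\theta)\,d\theta .$$
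The analogous identity holds when $y$ is fixed and $\Delta(x)$ is integrated over $x\prec y$.

*Proof.* By the uniqueness of Laplace transforms, it suffices to take $f(\theta)=e^{-\mu\theta}$ with $\mu>0$. Let $\omega_l=\pi(2l-M-1)$ and $u(z)=(e^{(\mathrm i\omega_l-\mu)z})_{l=1}^M$. By the Vandermonde formula, $e^{-\mu\Sigma y}\Delta(y)$ is a constant multiple of $\det[u(y_1),\dots,u(y_M)]$. Also $u(z+1)=\zeta u(z)$, where $\zeta=(-1)^{M-1}e^{-\mu}$.

Integrating the determinant column by column gives
$$\frac{\det[u(x_1)-u(x_2),\dots,u(x_M)-\zeta u(x_1)]}{\prod_l(\mu-\mathrm i\omega_l)}=\rho_M\det[u(x_1),\dots,u(x_M)],$$
where $\rho_M=(1-\zeta)/\prod_l(\mu-\mathrm i\omega_l)$.

It remains to check that $\rho_M=\int_0^1e^{-\mu\theta}g_M(\theta)\,d\theta$. This is immediate for $M=1,2$. For $M\ge3$, both sides are divided by $\mu^2+\pi^2(M-1)^2$ on passing from $M-2$ to $M$, as two integrations by parts show. The last assertion follows by the reflection $x\mapsto(-x_M,\dots,-x_1)$. ∎

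## III. The Row-Column Constraint

We first construct large codes. We then show that no code is larger by a factor $e^{\Omega(n)}$.

### A. A construction

Let $\theta=\theta^*$, $w=2(1-\theta)/\theta\ge2$ and $\phi(i,j)=\theta i+(1-\theta)j$. For $s\in\mathbb Z$, define the *tile*
$$P_s=\{(i,j)\in\mathbb Z^2:\ \lfloor sw\rfloor<i\le\lfloor(s+1)w\rfloor,\ j\in\{-2s,-2s+1\}\}.$$
It has two rows and between 2 and $\lceil w\rceil$ columns. Each row and each column of $\mathbb Z^2$ meets exactly one tile, and $\phi=O(1)$ on $P=\bigcup_sP_s$.

Let $U$ be the set of cells on or above $P$ in their column. It has two properties:

- $U$ is closed under steps to the right and upward.
- The neighbors to the left of and below a cell of $U\setminus P$ lie in $U$.

Put $M=\lceil\beta(\theta)\lambda\rceil$, $U_t=U+tM(1,1)$ and $S_t=U_t\setminus U_{t+1}$. The *strips* $S_t$, $t\in\mathbb Z$, partition $\mathbb Z^2$. Each has $M$ consecutive cells on every diagonal, and $tM-O(1)\le\phi\le(t+1)M+O(1)$ on $S_t$.

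A *piece* is a nonempty set $Q\cap(P_s+tM(1,1))$ with $t$ even. Let $W$ be the union of the pieces. A piece is *thin* if it has only one row or only one column, in which case it lies along the boundary of $Q$. In any other piece, the first two columns form the *head*, and each further column is a *domino*.

**Construction 1.** Let $k_2\ge2$. The code $\mathcal C$ consists of the permutations with the following properties.

1. The cells of $W$ have the $|W|$ lowest ranks.
2. Each thin piece carries consecutive ranks, in order along it.
3. In every other piece the rows increase to the right, the horizontal differences in the head are at most $k_1$, and all vertical differences are at most $k_2$.
4. On $(S_t\cap Q)\setminus W$, ranks increase along rightward and upward edges if $t$ is even, and decrease along them if $t$ is odd.

**Example 1.** For $\theta=1/2$, the tiles are $2\times2$ squares that touch at their corners. For $\theta=1/3$ they have four columns, and $\left[\begin{smallmatrix}3&4&6&8\\1&2&5&7\end{smallmatrix}\right]$ satisfies property 3 with $k_1=1$ and $k_2=2$.

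**Lemma 2.** $\mathcal C\subseteq R_{n,k_1,k_2}$.

*Proof.* Let $v\in(S_t\cap Q)\setminus W$. If $t$ is even, the cells to the left of and below $v$ lie in $S_t$. If $t$ is odd, each of the cells to the right of and above $v$ lies in $S_t$ or in $P+(t+1)M(1,1)$. In both cases, each of these two cells is outside $Q$ or has a smaller rank than $v$. So $v$ is not a valley.

A cell of a thin piece is unconstrained across the boundary, and along the boundary it is covered by property 2. A cell of any other piece has a vertical neighbor within $k_2$. It also has either a smaller left neighbor or a right neighbor within $k_1$. ∎

Two lemmas are needed to count the codewords. The first estimates the cost of property 4.

**Lemma 3.** Fix $\theta\in(0,1)$ and $C>0$. Let $S$ consist of $M$ consecutive cells from each of $T$ consecutive diagonals, and suppose that $\phi$ varies by at most $M+C$ on $S$. A uniformly random ordering of $S$ increases along all rightward and upward edges in $S$ with probability at least
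$$\left(\frac{e\sin\pi\theta-o(1)}{\pi M}\right)^{MT}M^{-3M^2},$$
where $o(1)\to0$ as $M\to\infty$, uniformly in $S$ and $T$.

*Proof.* The probability is the volume of the set of increasing arrays in $[0,1]^S$. Translate $S$ so that its cells have the form $(t+j,j)$ with $t\in[T]$. For $\xi\in\mathbb R^{[T]\times\mathbb Z_M}$ and $j\in\mathbb Z$, put
$$x^t_j=\frac{j+\theta t}{M}+\xi^t_j=\frac{\phi(t+j,j)}M+\xi_j^t .$$
Let $K$ be the set of $\xi$ such that, for all applicable $t$ and $j$,
$$x^t_j<x^t_{j+1},\qquad x^t_j<x^{t+1}_j<x^t_{j+1},\qquad \Big|\sum_{l\in\mathbb Z_M}\xi^t_l\Big|<\frac1M .$$
This set is convex and invariant under the cyclic shift of $j$. Its points satisfy $|\xi^t_j|\le2$.

Write $x^t=(x^t_1,\dots,x^t_M)$. Given $x^t$, the conditions on $x^{t+1}$ say that $x^t\prec x^{t+1}$ and that $\Sigma x^{t+1}-\Sigma x^t$ lies in a certain interval of length $2/M$ inside $[\theta-2/M,\theta+2/M]$. Insert the factor $\Delta(x^T)\le1$ and integrate $x^T,\dots,x^2$ by Lemma 1. By Stirling's formula, each step contributes at least
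$$\frac2M\min_{|\theta'-\theta|\le2/M}g_M(\theta')=\left(\frac{e\sin\pi\theta+o(1)}{\pi M}\right)^M .$$
Finally, restrict $x^1$ to $|\xi^1_j|<1/(4M^2)$. There every factor of $\Delta(x^1)$ is at least $1/M$, so the last integral is at least $M^{-3M^2}$. Hence $\operatorname{vol}K$ satisfies the claimed bound.

We now confine the entries to an interval of length $1+o(1)$. Let $\eta=M^{-1/2}$, and partition $K$ according to the integers $\lfloor(j/M+\xi^t_j)/\eta\rfloor$, for $t\in[T]$ and $j\in[M]$. For each $t$, these form a nondecreasing sequence with $O(1/\eta)$ possible values. So there are $e^{o(MT)}$ parts. Let $K_0$ be one of largest volume.

Let $K_1$ be the Minkowski average of the $M$ cyclic shifts of $K_0$. By convexity $K_1\subseteq K$, and by the Brunn–Minkowski inequality $\operatorname{vol}K_1\ge\operatorname{vol}K_0$. Any two points of $K_0$ differ by at most $\eta$ in each coordinate. The average of the shifts of a single point of $K$ has coordinates of absolute value at most $M^{-2}$. Therefore $|\xi^t_j|\le\eta+M^{-2}$ on $K_1$.

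The set $S$ contains one cell for each pair $(t,j\bmod M)$. Thus assigning $x^t_j$ to the cell $(t+j,j)\in S$ is a volume-preserving map. It sends $K_1$ to increasing arrays with entries in a fixed interval of length $1+o(1)$. Rescaling this interval to $[0,1]$ costs a factor $e^{o(MT)}$. ∎

The second lemma adapts the multi-permutation count of [3, Construction 1].

**Lemma 4.** Divide $gh$ cells into $h$ groups of size $g$. Divide $gh$ ranks into at most $p$ intervals whose lengths are multiples of $g$. A uniformly random bijection maps each group into a single interval with probability at least $g^{-gh}p^{-(g-1)h}$.

*Proof.* Let the lengths be $gh_i$. The probability is $A/A'$, where $A=h!/\prod h_i!\le p^h$ and $A'=(gh)!/\prod(gh_i)!$. Since $(gh)!\le g^{gh}h!^g$ and $(gh_i)!\ge h_i!^g$, we have $A'\le g^{gh}A^g$. ∎

**Theorem 1.** Under (1), if $k_2\ge2$, then $|R_{n,k_1,k_2}|\ge n!\,\big((c(\gamma)-o(1))/\lambda\big)^n$.

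*Proof.* We bound the probability that a uniformly random permutation lies in $\mathcal C$. Each row of $Q$ meets $\theta N/(2M)+O(1)$ pieces, and each column meets $(1-\theta)N/(2M)+O(1)$ pieces. Hence the numbers of heads and dominoes are
$$H=\frac{\theta n}{4M}+O(N),\qquad D=\frac{(1-2\theta)n}{2M}+O(N).$$
In particular $|W|=o(n)$, so property 1 has probability $e^{-o(n)}$. Given property 1, the orderings of $W$ and of $Q\setminus W$ are independent and uniform.

*The pieces.* Divide $W$ into at most $\lceil w\rceil$ classes: the thin pieces, the heads, the third columns, the fourth columns, and so on. Require the classes to occupy successive intervals of ranks in this order. Also fix an ordering of the at most $4N$ cells of the thin pieces that satisfies property 2. This has probability $e^{-o(n)}$, and the orderings within the other classes remain independent and uniform.

For each class of dominoes, apply Lemma 4 with $g=2$ and $O(n/k_2)$ intervals of even length at most $k_2+1$. All dominoes then satisfy property 3 with probability at least $e^{-\lambda_2D-O(D)}$.

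For the heads, proceed in three steps.

- Apply Lemma 4 with $g=4$ and $O(n/k_2)$ intervals of length at most $4\lfloor(k_2+2)/4\rfloor$.
- Split each interval into $O(k_2/k_1)$ subintervals of even length at most $k_1+1$. Apply Lemma 4 with $g=2$ to the rows of the heads that it received.
- Require every row of every head to increase. This has conditional probability $4^{-H}$.

Two increasing pairs in an interval of at most $k_2+2$ ranks have vertical differences at most $k_2$. Thus all heads satisfy property 3 with probability at least
$$e^{-O(H)}(k_2/n)^{3H}(k_1/k_2)^{2H}=e^{-(2\lambda_1+\lambda_2)H-O(H)}.$$
Since
$$(2\lambda_1+\lambda_2)H+\lambda_2D=\frac{\beta(\theta)\lambda n}{M}+o(n)=n+o(n),$$
properties 1–3 hold with probability at least $e^{-n-o(n)}$.

*The strips.* There are $O(N/M)$ strips that meet $Q$. For each, let $S_t'$ be the part of $S_t$ from the first to the last diagonal that meets $S_t\cap Q$. By the convexity of the square $[1,N]^2$, every cell of $S'_t$ is within distance $O(M)$ of $Q$. Hence $\sum_t|S'_t|\le n+O(NM)$.

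Deleting cells from $S'_t$ can only increase the probability of being monotone. Since $NM\ln M=o(n)$, Lemma 3 shows that property 4 has conditional probability at least $\big((e\sin\pi\theta-o(1))/(\pi M)\big)^n$. Multiply the two estimates and apply Lemma 2. ∎

### B. An upper bound

We work with real arrays $x\in[0,1]^Q$ and ignore the null set of arrays with repeated entries. Let $V_1(x)$ and $V_2(x)$ be the sums of the absolute differences along horizontal and vertical edges, and put $V=(V_1,V_2)$. A cell is *straight* if it has four neighbors and is neither a valley nor a peak of its row or of its column.

**Lemma 5.** Suppose that $\Gamma(b)\le1$. The integral of $e^{-b\cdot V}$ over the $L_1\times L_2$ arrays with entries in $[0,1]$ and increasing rows and columns is at most $\Gamma(b)^{L_1L_2-3(L_1+L_2)}$.

*Proof.* Let $D_1,D_2,\dots$ be the diagonals, in increasing order of $i-j$. The edges between $D_t$ and $D_{t+1}$ form a path through all $p_t=|D_t|+|D_{t+1}|$ of their cells, and the array increases along it. Every edge lies on exactly one such path.

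The integral is therefore $\langle1,K_1K_2\cdots1\rangle$, where $K_t:L^2([0,1]^{D_{t+1}})\to L^2([0,1]^{D_t})$ has as its kernel the indicator and the weight of the $t$-th path. Since $\sum_tp_t=2L_1L_2-2$, it suffices to prove that $\|K_t\|\le\Gamma(b)^{p_t/2-3}$. For $p_t\le6$ this follows from $\|K_t\|\le1$.

For $p_t>6$, omit at most one cell at each end of the path to obtain a chain
$$l<x_1<y_1<\dots<x_m<y_m<u,\qquad m\ge p_t/2-2,$$
with the $x_i$ on $D_t$ and the $y_i$ on $D_{t+1}$. Fix all entries other than $x$ and $y$. The fixed variables range over $[0,1]$, so by Cauchy–Schwarz it suffices to bound the norm of each resulting kernel.

Put $r=u-l\le1$, $\theta=(\Sigma y-\Sigma x)/r$ and $B(\theta)=\theta b_1+(1-\theta)b_2$. The horizontal differences in the chain sum to $r\theta$, and the vertical ones sum to $r(1-\theta)$. So the kernel is at most $\mathbf 1[x/r\prec y/r]\,e^{-rB(\theta)}$. By Schur's test with the function $\Delta(\cdot/r)$ and by Lemma 1, its norm is at most
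$$\int_0^1r^mg_m(\theta)e^{-rB(\theta)}d\theta=r\int_0^1\frac{(rB(\theta))^{m-1}e^{-rB(\theta)}}{(m-1)!}\left(\frac{\sin\pi\theta}{\pi B(\theta)}\right)^{m-1}d\theta\le\Gamma(b)^{m-1}.\qquad∎$$

**Lemma 6.** Fix $b$ with positive entries. Let $Z\subseteq Q$ have size $O(n/\sqrt\lambda)$, and fix the entries on $Z$. The integral of $e^{-\lambda b\cdot V}$ over the other entries, restricted to arrays in which all cells outside $Z$ are straight, is at most $\big((\Gamma(b)+o(1))/\lambda\big)^n$. The bound is uniform in $Z$ and in the fixed entries.

*Proof.* Let $L=\lceil\lambda^{1/8}\rceil$, and place $\lfloor N/L\rfloor^2$ disjoint $L\times L$ boxes in $Q$. The boxes that avoid $Z$ cover all but $O(n\lambda^{-1/4})$ cells. Discard all edges that are not inside one of these boxes.

Within such a box, every row and every column is monotone. Fix their directions, in one of $4^L$ ways. Suppose that two adjacent columns have opposite directions. Then the direction of the rows changes at most once. Otherwise both kinds of change would occur, and one of them would form a cycle of four strict inequalities with the two columns. So the box splits into at most two rectangles, in each of which all rows or all columns have a common direction.

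Consider a rectangle in which all rows increase; the other cases are symmetric. Reverse each decreasing column. If one column is entrywise smaller than another, this remains true after both are sorted. So the rows still increase. The reversal preserves volume and $V_2$. It also preserves $V_1$, which is the difference between the sums of the two extreme columns.

Since $\Gamma(\lambda b)=\Gamma(b)/\lambda$, Lemma 5 bounds the contribution of a box by $4^L(\Gamma(b)/\lambda)^{L^2-9L}$. The product over the boxes is at most $(\Gamma(b)/\lambda)^n\exp(O(n\lambda^{-1/8}\ln\lambda))$. ∎

The next lemma serves for both constraints. In it, $\delta_1$ and $\delta_2$ are any numbers with
$$\ln(1/\delta_1)\sim\gamma\lambda,\qquad\ln(1/\delta_2)\sim\lambda.\tag{3}$$

**Lemma 7.** Fix $b$ with positive entries, and let $\mathcal X\subseteq[0,1]^Q$ be measurable. Suppose that for each $x\in\mathcal X$ there is a forest $F$, with $f_1$ horizontal and $f_2$ vertical edges, such that the following hold uniformly in $x$:

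(i) the differences along horizontal and vertical edges of $F$ are at most $\delta_1$ and $\delta_2$, respectively;

(ii) only $O(|F|+N)$ cells are not straight;

(iii) $b\cdot V(x)\le\gamma f_1+f_2+o(n/\lambda)$.

Then, for every fixed $a\in\mathbb R^2$ with $a_1<b_1$ and $a_2<b_2$,
$$\int_{\mathcal X}e^{\lambda a\cdot V}dx\le\left(\frac{\Gamma(b-a)+o(1)}{\lambda}\right)^n .$$

*Proof.* Let $\kappa=\max\{0,a_1/b_1,a_2/b_2\}$ and fix $0<\eta<1-\kappa$. Write $\omega=\gamma f_1+f_2\ge|F|$. For a given forest and large $n$, condition (i) restricts the entries on its vertices to a set of volume at most
$$(2\delta_1)^{f_1}(2\delta_2)^{f_2}\le e^{-(1-\eta)\lambda\omega}.\tag{4}$$

By (iii), the integrand is at most $e^{\kappa\lambda\omega+o(n)}$. So the at most $4^n$ forests with $|F|>n/\sqrt\lambda$ contribute $e^{-\Omega(n\sqrt\lambda)}$ in total, which is negligible.

If $|F|\le n/\sqrt\lambda$, let $Z$ consist of the endpoints of the edges of $F$ and the cells that are not straight. By (ii), $|Z|=O(n/\sqrt\lambda)$, so there are $e^{o(n)}$ pairs $(F,Z)$. By (iii),
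$$e^{\lambda a\cdot V}\le e^{(1-\eta)\lambda\omega+o(n)}\,e^{-\lambda((1-\eta)b-a)\cdot V}.$$
Integrate over the cells outside $Z$ by Lemma 6, and then over $Z$ by (4). This gives the claim with $(1-\eta)b$ in place of $b$. Let $\eta\to0$. ∎

Let $\mathcal R(\delta_1,\delta_2)$ be the set of real arrays that satisfy Definition 1 with $\delta_1,\delta_2$ in place of $k_1,k_2$.

**Lemma 8.** Under (3), the set $\mathcal R(\delta_1,\delta_2)$ satisfies the hypotheses of Lemma 7 with $b=b^*$.

*Proof.* At each row valley, select one horizontal edge of difference at most $\delta_1$. Two selected edges can meet only at a row peak, so they form disjoint paths with one or two edges. Keep one edge of each path. This gives a matching of some size $m_1$, and there are at most $2m_1$ row valleys.

Each valley is an end of two maximal monotone runs, and each row has at most two other runs. Every run contributes at most 1 to $V_1$. The two valleys of a two-edge path account for four runs, two of which are the selected edges themselves. Hence
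$$V_1\le(2+2\delta_1)m_1+2N=2m_1+o(n/\lambda).$$
In the same way, the columns give a matching of size $m_2$ with $V_2\le2m_2+o(n/\lambda)$.

The cycles in the union of the two matchings are disjoint, and each uses at least two edges of each matching. Delete one vertical edge from each cycle to obtain $F$. Then (i) holds, and
$$\gamma f_1+f_2\ge\gamma m_1+m_2-\tfrac12\min\{m_1,m_2\}\ge\gamma m_1+m_2-\tfrac12\big(\tau m_1+(1-\tau)m_2\big)=2b_1^*m_1+2b^*_2m_2 .$$
This proves (iii). Finally, $|F|\ge\frac34(m_1+m_2)$, and the number of peaks in a line exceeds the number of valleys by at most one. This proves (ii). ∎

To return to permutations, let $x$ be uniform in $[0,1]^Q$. Its array of ranks $\sigma$ is uniform and is independent of the order statistics $x_{(1)}<\dots<x_{(n)}$. Put $\delta_i=32(k_i+\ln n)/n$. These numbers satisfy (3), as one sees by treating $k_i\ge\ln n$ and $k_i<\ln n$ separately. Let $\mathcal E$ be the event that
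$$x_{(r+k_i)}-x_{(r)}\le\delta_i\quad\text{and}\quad|x_{(r)}-r/n|\le n^{-1/3}$$
for all applicable $r$ and $i$.

If the first condition fails, one of the disjoint intervals of length $\delta_i/2$ laid along $[0,1]$ contains fewer than $k_i$ entries. By the Chernoff bound, each interval does so with probability at most $n^{-2}$. The second condition holds with high probability by Hoeffding's inequality. Thus $\Pr(\mathcal E)\to1$, and $\mathcal E$ is independent of $\sigma$.

**Theorem 2.** Under (1), $|R_{n,k_1,k_2}|\le n!\,\big((c(\gamma)+o(1))/\lambda\big)^n$.

*Proof.* If $\sigma\in R_{n,k_1,k_2}$ and $\mathcal E$ holds, then $x\in\mathcal R(\delta_1,\delta_2)$. Apply Lemmas 7 and 8 with $a=0$, and use (2). ∎

Theorems 1 and 2 together determine the redundancy up to $o(n)$ bits.

**Corollary 1.** Under (1), if $k_2\ge2$, then
$$|R_{n,k_1,k_2}|=n!\left(\frac{c(\gamma)+o(1)}{\lambda_2}\right)^n.$$
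For $\gamma\le3/2$, this equals $n!\left(\dfrac{8+o(1)}{\pi(2\lambda_1+\lambda_2)}\right)^n$.

### C. Typical codewords

Let $d_1(\sigma)$ and $d_2(\sigma)$ be the average absolute rank differences over the horizontal and the vertical edges.

**Theorem 3.** Assume (1) and $k_2\ge2$. If $\sigma$ is uniform in $R_{n,k_1,k_2}$, then
$$\frac\lambda n\,(d_1,d_2)\longrightarrow\frac{(\theta^*,\,1-\theta^*)}{\beta(\theta^*)}\quad\text{in probability}.$$
In particular, $d_1/d_2\to1$ in probability if and only if $\gamma\le3/2$.

*Proof.* On $\mathcal E$ we have $\lambda V_i(x)=\lambda d_i(\sigma)+o(n)$. By Lemmas 7 and 8 and Theorem 1, every fixed $a$ close to $0$ satisfies
$$\frac1n\ln\mathbb E\,e^{\lambda(a_1d_1+a_2d_2)}\le\ln\Gamma(b^*-a)-\ln\Gamma(b^*)+o(1).$$
The maximizer defining $\Gamma(b^*)$ is unique. Hence, by Danskin's theorem and (2), $\ln\Gamma$ is differentiable at $b^*$ with gradient $-(\theta^*,1-\theta^*)/\beta(\theta^*)$. Apply Markov's inequality with $a=(\pm\varepsilon,0)$ and $a=(0,\pm\varepsilon)$, for small $\varepsilon>0$. ∎

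For example, let $k_i=\lceil n^{\epsilon_i}\rceil$ with $0<\epsilon_1\le\epsilon_2<1$. The two averages are asymptotically equal exactly when $3\epsilon_2-2\epsilon_1\le1$, even though $k_2/k_1$ may be a positive power of $n$.

## IV. The Two-Aggressor Constraint

This constraint allows arbitrarily deep valleys in a row or in a column. We show that the extra freedom is worth only $o(n)$ bits. In this section $k_1=k_2=k$, so $\gamma=1$ and $\delta_1=\delta_2=\delta$.

**Lemma 9.** Let $\mathcal X$ be the set of arrays in $\mathcal E$ whose ranks belong to $G_{n,k}$. Then $\mathcal X$ satisfies the hypotheses of Lemma 7 with $b=(3/8,3/8)$. For $k=1$, it satisfies them with $b=(1/2,1/2)$.

*Proof.* Call an edge *short* if its rank difference is at most $k$, and *long* otherwise. Let $F$ be a spanning forest of the graph of short edges. Then (i) holds.

For (iii), let $s(v)$ be the number of short edges at $v$. Let $p(v)$ and $q(v)$ count the higher and the lower neighbors of $v$ along long edges. The constraint says that $p(v)\le2$. At an interior cell $p+q+s=4$, so $p-q\le\min\{s,2\}$. The sum of the differences along long edges is therefore
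$$\sum_v(1-x(v))\,(p(v)-q(v))\le\sum_v\min\{s(v),2\}+8N .$$

Consider a component of the graph of short edges, with $m$ cells. If it is a tree, it contributes at most $2(m-1)$ to the last sum. Otherwise $m\ge4$, and it contributes at most $2m\le\frac83(m-1)$. The short edges themselves add at most $2n\delta$ to $V_1+V_2$. Hence
$$V_1+V_2\le\tfrac83|F|+o(n/\lambda).$$
For $k=1$ every component is a path, and $8/3$ can be replaced by 2.

For (ii), we use the standard Euler count of saddles. The numbers of higher neighbors of all cells sum to $2n-2N$. At most $2|F|$ cells meet a short edge, and only these can have more than two higher neighbors. So at most $4|F|+2N$ cells have fewer than two. Thus all but $z=O(|F|+N)$ cells are interior and have exactly two higher neighbors. Such a cell is either straight or a *saddle*, meaning that its two higher neighbors are opposite.

Call a corner of a unit square *mixed* if its entry lies between those of the two adjacent corners. A square has at most two mixed corners, since its minimum and maximum are not mixed. A straight cell is a mixed corner of two squares, and a saddle is a mixed corner of four. Therefore
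$$2(n-z)+2\,\#\{\text{saddles}\}\le2n,$$
and there are at most $z$ saddles. ∎

**Theorem 4.** If $2\le k=o(n)$, then both $|R_{n,k,k}|$ and $|G_{n,k}|$ are of the form
$$n!\left(\frac{8/(3\pi)+o(1)}{\ln(n/k)}\right)^n .$$
Both $|R_{n,1,1}|$ and $|G_{n,1}|$ are of the form $n!\big((2/\pi+o(1))/\ln n\big)^n$.

*Proof.* Since $\Gamma(t,t)=1/(\pi t)$, the upper bounds follow from Lemmas 7 and 9. The lower bound for $k\ge2$ is Theorem 1.

For $k=1$, modify Construction 1 by taking
$$\theta=\tfrac12,\qquad M=\lceil\lambda/2\rceil,\qquad U=\{i+j\ge0\},\qquad P=\{i+j\in\{0,1\}\}.$$
The two properties of $U$ still hold. Let $W$ be the union of the sets $Q\cap(P+tM(1,1))$ with $t$ even. Each of these sets is a staircase path, and $|W|=n/(2M)+O(N)$.

Fix one assignment of the lowest ranks to $W$ that is consecutive along every path, and keep property 4. A cell of $W$ with two horizontal neighbors has one of them on its path, and the same is true vertically. The cells outside $W$ are not valleys, as in Lemma 2. So these permutations lie in $R_{n,1,1}$.

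The fixed assignment has probability at least $n^{-|W|}=e^{-n-o(n)}$. As in Theorem 1, property 4 has conditional probability at least $((e-o(1))/(\pi M))^n$. The product is $((2/\pi-o(1))/\lambda)^n$. ∎

## V. Multilevel and Error-Correcting Constrained Codes

Since $\lambda$ may grow arbitrarily slowly, our bounds also apply to an ordinary two-dimensional constrained system. Consider $N\times N$ arrays over the alphabet $[q]$ in which no cell is exceeded by more than $k$ by both of its horizontal neighbors, or by both of its vertical neighbors. Let $A(N,q,k)$ be their number. The Shannon capacity $\mathrm{cap}(q,k)=\lim_{N\to\infty} N^{-2}\log A(N,q,k)$ exists by subadditivity.

**Theorem 5.** If $k\ge1$ and $q/k\to\infty$, then
$$\mathrm{cap}(q,k)=\log q-\log\ln(q/k)+\log\frac8{3\pi}+o(1).$$

*Proof.* For each $(q,k)$, choose a multiple $N$ of $q$ so large that $n^{-1}\log A(N,q,k)=\mathrm{cap}(q,k)+o(1)$. Put $\lambda=\ln(q/k)$.

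If $x\in[0,1]^Q$ and $\lceil qx\rceil$ is a valid array, then $x\in\mathcal R(\delta,\delta)$ with $\delta=(k+1)/q$. Thus $q^{-n}A(N,q,k)\le\operatorname{vol}\mathcal R(\delta,\delta)$, and Lemmas 7 and 8 give the upper bound.

Conversely, let $k'=kn/q$. The map $\sigma\mapsto\lceil q\sigma/n\rceil$ sends $R_{n,k',k'}$ to valid arrays. Each fiber has size at most $((n/q)!)^q=n!\,q^{-n}e^{o(n)}$. Theorem 1 gives the lower bound. ∎

Finally, recall from [3] the *inversion distance* between two permutations, which is the number of pairs of cells that they order differently. A ball of radius $r$ has at most $\binom{n+r}{r}$ elements, as the inversion-table encoding shows. This is $e^{o(n)}$ when $r=o(n)$. The Gilbert–Varshamov argument, used as in [3] and [9], therefore gives the following.

**Corollary 2.** Let $d=o(n)$. Under their respective assumptions, the formulas of Corollary 1 and Theorem 4 also give the maximum size of a constrained code with minimum inversion distance at least $d$.
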